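\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\He}{Sym}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Adm}{\mathfrak{W}}

\begin{document}
\title{Necessary and sufficient conditions for the stability and stabilization of LPV systems with jumps under minimum dwell-time using filtered parameters}
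\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear parameter-varying (LPV) systems with jumps under a minimum dwell-time, whose parameters and parameter rates lie in boxes. Briat's conditions for these systems use a quadratic Lyapunov function of the state that depends on a timer and on the parameters, and they are only sufficient. We prove that they become necessary and sufficient when the Lyapunov matrix also depends on the states of sufficiently many identical first-order filters in cascade, driven by the timer and the parameters. For Lipschitz data, a given overshoot and a decay rate $\alpha$, a cascade of order $O(\alpha^{-2}\log(1/\alpha))$ with a suitable pole is enough, whatever the state dimension. A planar example shows that no stable linear time-invariant filter can improve this order by more than the logarithmic factor. The design conditions remain convex and are exact too. For some filter order they yield a linear state-feedback or output-feedback controller whenever any causal controller of the same type, linear or not, makes the state and the input decay uniformly exponentially. For polynomial data, all these conditions can be expressed without loss as hierarchies of sum of squares programs.
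\end{abstract}

\section{Introduction}

Timer-dependent Lyapunov functions turn dwell-time questions for switched and impulsive systems into linear matrix inequalities (LMIs) that are affine in the system matrices \cite{AS}. They were applied to LPV systems with piecewise constant parameters in \cite{B15} and with piecewise differentiable parameters in \cite{BK}. In \cite{B17}, Briat allows the state to jump as well. His main result proves uniform exponential stability under minimum dwell-time from three LMIs in a matrix $P(\tau,\rho)$, where $\tau$ is the timer and $\rho$ the parameter, and it leads to convex state-feedback design. The result is only sufficient. Converse theorems and convex output-feedback design are listed in \cite{B17} as open directions.

The exact results known in continuous time do not keep this quadratic form. Wirth \cite{Wirth} characterizes the growth rate of irreducible LPV systems with rate and dwell-time constraints by parameter-dependent norms. Impulsive switched systems admit a spectral characterization \cite{CDHMS}. The recent converse theorems of \cite{BFP} for impulsive time-invariant systems use general functionals, and their quadratic versions are only sufficient under minimum dwell-time. Homogeneous polynomial Lyapunov functions give exact LMI tests for polytopic and switched systems \cite{Chesi,CCGMS}, but the usual linearizing change of variables for design is then unavailable. Stabilizability of polytopic systems has been characterized through polyhedral functions and bilinear conditions \cite{BMS}. The convex output-feedback conditions under dwell-time of \cite{HS,ZAB} are sufficient ones.

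More is known for discrete-time systems with finitely many modes. Quadratic functions that depend on the last few modes are exact for stability and for the design of controllers with such a memory \cite{BF,LD}. Alves Lima, Della Rossa and Girard \cite{ADG} have shown that a related LMI hierarchy characterizes stabilizability by arbitrary state feedback. These are the closest precedents of our work. They rely on the fact that a finite past is a finite word, which can be stored exactly. In continuous time, the past of the parameter is an infinite-dimensional object, and the Lyapunov matrix must satisfy a differential inequality.

The objective of this paper is to make the conditions of \cite{B17} exact without giving up the quadratic form, the size of the LMIs, or the convexity of the design. We append to $(\tau,\rho)$ the state of a chain of first-order filters, which contains no design variable. Filtered parameters were used by Masubuchi and Kurata \cite{MK} to remove parameter derivatives from a controller and recover the performance of existing conditions. Here they serve as a memory, and we obtain the following results under Assumption~\ref{ass} below.
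\begin{enumerate}[(i)]
\item The system is uniformly exponentially stable if and only if the filtered conditions are feasible for some order $m$ (Theorem~\ref{th:main}). Singular jump matrices and reducible systems are allowed.
\item For Lipschitz data, overshoot $\kappa$ and decay rate $\alpha$, an order of $(\kappa^2/\alpha)^2$, up to a constant and a logarithm, is enough for a suitable pole. The constant does not depend on the state dimension. Every stable linear time-invariant filter needs an order proportional to $\alpha^{-2}$ in the worst case (Theorem~\ref{th:lower}).
\item The convex design conditions characterize stabilizability by arbitrary causal controllers, in the sense of Definition~\ref{def:ctrl}, for state feedback (Theorem~\ref{th:sf}) and for output feedback (Theorem~\ref{th:of}).
\end{enumerate}
We are not aware of an earlier continuous-time result of any of these three types for filtered parameters.

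The main tool is Proposition~\ref{prop}. It converts any bounded causal solution of a convex hybrid differential inequality into a smooth function of the timer and the filter state. That a linear filter followed by a static map approximates operators with fading memory is classical \cite{BC}. That fact does not suffice here: the given solution may depend discontinuously on the past, and derivatives and jumps must be controlled as well. Our proof follows the true signal with a nominal one, in the spirit of control with a guide \cite{KS}.

\medskip
\noindent\textbf{Outline.} Section~\ref{sec:prel} introduces the system and the filter. Section~\ref{sec:stab} contains the stability theorem, its proof and the lower bound. Sections~\ref{sec:sf} and~\ref{sec:of} treat state and output feedback.

\medskip
\noindent\textbf{Notations.} We write $\Sn$ for the symmetric matrices of size $n$, $\Sn_{\succ0}$ for the positive definite ones, and $\He[M]=M+M^\top$. The Euclidean, maximum and spectral norms are $|\cdot|$, $|\cdot|_\infty$ and $\|\cdot\|$. Signals are left-continuous, and $x(t^+)$ is the right limit.

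\section{Preliminaries}\label{sec:prel}

\subsection{The system}

Let $\bar T>0$. The scheduling variable $w=(\tau,\rho)$ takes its values in $\cW=[0,\bar T]\times\cP$, and the system is
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x&=A(w)x+B_c(w)u_c, & y_c&=C_c(w)x,\\
x(t_k^+)&=J(\rho(t_k))x(t_k)+B_d(\rho(t_k))u_d(k), & y_d(k)&=C_d(\rho(t_k))x(t_k),
\end{aligned}
\end{equation}
where $x\in\R^n$ and the $t_k$ are the jump times.

\begin{assumption}\label{ass}
The matrices in \eqref{eq:sys} are continuous. The parameter set is $\cP=\prod_{i=1}^N[\underline\rho_i,\bar\rho_i]$ with $\underline\rho_i<\bar\rho_i$. The rate set is $\cD=\prod_{i=1}^N[\underline\nu_i,\bar\nu_i]$ with $\underline\nu_i\le0\le\bar\nu_i$, and $\cD^v$ is the set of its vertices.
\end{assumption}

\begin{define}
A signal $w=(\tau,\rho):\R\to\cW$ is \emph{admissible}, written $w\in\Adm$, if there is a possibly empty set of jump times, any two of them at least $\bar T$ apart, such that
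\begin{itemize}
\item $\tau(t)=\min\{\bar T,\ t-\sup\{t_k:t_k<t\}\}$, with $\sup\emptyset=-\infty$;
\item $\rho(t)-\rho(s)\in(t-s)\cD$ whenever $s<t$ and $[s,t)$ contains no jump time.
\end{itemize}
The system is \emph{uniformly exponentially stable} (UES) with constants $0<\alpha\le1\le\kappa$ if its transition matrix satisfies $\|\Phi(t,s)\|\le\kappa e^{-\alpha(t-s)}$ for all $t\ge s$ and all $w\in\Adm$.
\end{define}

Saturating the timer encodes the assumption of \cite{B17} that $A$ no longer depends on it after time $\bar T$. The signals of \cite{B17} start with a zero timer, jump infinitely often and are differentiable between jumps. On a bounded interval, every $w\in\Adm$ is a uniform limit of shifted pieces of such signals: extend each jump-free piece of $\rho$ by constants and mollify. The two classes therefore give the same notion of UES.

\subsection{Filtered parameters}

The filter of order $m$ and pole $-a<0$ is
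\begin{equation}\label{eq:filter}
\dot\eta_j=a(\eta_{j-1}-\eta_j),\quad j=1,\dots,m,\qquad \eta_0:=w,
\end{equation}
which we abbreviate as $\dot\eta=F\eta+Gw$ with $\eta=(\eta_1,\dots,\eta_m)$. Its state does not jump, and the box $\cW^m$ is invariant. Set
\[
z=(\tau,\rho,\eta)\in\cZ:=\cW^{m+1},\qquad \cZ_{\bar T}=\{z\in\cZ:\tau=\bar T\},\qquad z^+=(0,\rho^+,\eta),
\]
and, for a function $P$ of $z$,
\[
\cL_\mu P=\sum_{i=1}^N\mu_i\,\partial_{\rho_i}P+\partial_\eta P\,[F\eta+Gw].
\]
We use two conventions. An inequality containing $\D$ is required for all $\mu\in\cD^v$, both with $\D=\partial_\tau+\cL_\mu$ on $\cZ$ and with $\D=\cL_\mu$ on $\cZ_{\bar T}$. An inequality containing $z^+$ is required for all $z\in\cZ_{\bar T}$ and $\rho^+\in\cP$. We say that such inequalities hold \emph{on a subset} when $z$ is further restricted to that subset.

The steady state of the filter is
\[
\eta_j^w(t)=\int_0^\infty\frac{a^js^{j-1}}{(j-1)!}e^{-as}\,w(t-s)\,ds .
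\]
Let $\cR\subset\cZ$ be the closure of $\{(w(t),\eta^w(t)):w\in\Adm,\ t\in\R\}$.

The first lemma says that the filter contains an approximate delay line.

\begin{lemma}\label{lem:delay}
Let $0<h\le1\le\ell$ and $0<\sigma<1$, and set $w_{\max}=\max_{\cW}|w|_\infty$. For every $a>0$ there exist $m$, a probability density $\phi$ on $[0,h]$ and a smooth function $v(r,\eta)\in\R^{N+1}$ with the following property. For $w\in\Adm$, put $\tilde w(t)=\int_0^h\phi(s)w(t-s)\,ds$. Then, for all $r\in[0,\ell]$ and all $t$ other than jump times,
\begin{equation}\label{eq:delay}
|v(r,\eta^w(t))-\tilde w(t-r)|_\infty\le\sigma w_{\max},\qquad
|(\partial_r+\partial_t)\,v(r,\eta^w(t))|_\infty\le\sigma w_{\max}.
\end{equation}
For a suitable $a$, one can take $m\le4+384(\ell/h)\log(528\ell/(h\sigma))$.
\end{lemma}

\begin{proof}
Suppose that $\phi(s)$ is the product of $e^{-as}$ and a polynomial of degree less than $m$, that it is a probability density on $[0,h]$, and that
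\begin{equation}\label{eq:kernel}
\sup_{[-\ell,0]}|\phi|+\int_{[-\ell,0]\cup[h,\infty)}|\phi|\le\sigma .
\end{equation}
Expand $\phi(s-r)=\sum_{j=1}^mc_j(r)a^js^{j-1}e^{-as}/(j-1)!$ and put $v(r,\eta)=\sum_jc_j(r)\eta_j$. Then
\[
v(r,\eta^w(t))=\int_{-\infty}^t\phi(t-r-u)w(u)\,du,\qquad(\partial_r+\partial_t)\,v(r,\eta^w(t))=\phi(-r)w(t),
\]
and \eqref{eq:delay} follows. It remains to construct $\phi$.

Let $a>0$ be arbitrary and let $\phi_0$ be a continuous probability density supported in $[0,h]$. The functions $\mathsf p(s)e^{-as/4}$, with $\mathsf p$ a polynomial, are uniformly dense among the continuous functions on $[-\ell,\infty)$ that vanish at infinity \cite{Stone}. Approximate $\sqrt{\phi_0}\,e^{as/4}$ in this way. Then $\mathsf p^2e^{-as}$ tends to $\phi_0$ uniformly and in $L^1$ on $[-\ell,\infty)$, and we obtain \eqref{eq:kernel} after normalization.

For the order bound, let $d=\lceil128(\ell/h)\log(528\ell/(h\sigma))\rceil$, $a=d/(4\ell)$ and $R=32\ell$. With $\mathsf T_d$ the Chebyshev polynomial, set
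\[
\phi_1(s)=\mathsf T_d\Big(1+\frac{2s(h-s)}{R^2}\Big)E(s),\qquad E(s)=e^{-a(s+\ell)}\sum_{j=0}^d\frac{(a(s+\ell))^j}{j!}.
\]
For $s\ge-\ell$, $E(s)$ is the probability that a Poisson variable of mean $a(s+\ell)$ is at most $d$. Thus $0\le E\le1$ and $E(s)\le2^de^{-as/2}$, and Markov's inequality gives $E\ge1/2$ on $[0,h]$.

On $[-\ell,0]\cup[h,R]$ the argument of $\mathsf T_d$ lies in $[-1,1]$, so $|\phi_1|\le1$. For $s=uR$ with $u\ge1$ we have $|\phi_1(s)|\le(8u^2e^{-4u})^d\le e^{-u}$. The left side of \eqref{eq:kernel} is therefore at most $66\ell$ for $\phi_1$. On $[0,h]$ we have $\phi_1>0$. Using $\mathsf T_d(1+x)\ge\frac12(1+\sqrt{2x})^d$ on $[h/4,3h/4]$ gives
\[
\int_0^h\phi_1\ge\frac h8\Big(1+\frac h{64\ell}\Big)^d\ge\frac{66\ell}\sigma .
\]
Take $\phi=\phi_1/\int_0^h\phi_1$ and $m=3d+1$.
\end{proof}

The set $\cR$ has no convenient description. The second lemma shows that nothing is lost by replacing it with the box $\cZ$.

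\begin{lemma}\label{lem:ext}
Let $A_*$, $J_*$, $S_c\succeq0$ and $S_d\succeq0$ be continuous matrix functions on $\cZ$. Suppose that a $C^1$ function $P_0:\cZ\to\Sn_{\succ0}$ satisfies
\begin{equation}\label{eq:ext}
\D P+\He[PA_*]\prec S_c,\qquad J_*(z)^\top P(z^+)J_*(z)-P(z)\prec S_d(z)
\end{equation}
on $\cR$. Then there is a smooth $\gamma:\cZ\to(0,1]$ such that $\gamma P_0$ satisfies \eqref{eq:ext} on $\cZ$.
\end{lemma}

\begin{proof}
Let $d_\cR$ be the distance to $\cR$. We claim that there is $c>0$ such that, for every $\delta>0$, some smooth $\psi$ satisfies
\begin{equation}\label{eq:psi}
\D\psi\le\delta-c\,d_\cR(z),\qquad\psi(z^+)-\psi(z)\le\delta-c\,d_\cR(z).
\end{equation}
This is enough. By compactness there are $\delta_0,M>0$ such that, on $\cZ$,
\[
\D P_0+\He[P_0A_*]-S_c\preceq(Md_\cR-2\delta_0)P_0,\qquad J_*^\top P_0(z^+)J_*\preceq e^{Md_\cR-2\delta_0}(P_0+S_d).
\]
Take $\delta=c\delta_0/M$, and let $\gamma$ be the multiple of $e^{M\psi/c}$ whose maximum is $1$. Since $\gamma S_c\preceq S_c$ and $\gamma S_d\preceq S_d$, the matrix $\gamma P_0$ satisfies \eqref{eq:ext}.

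To prove the claim, let $\Pi$ be the coordinatewise projection onto $\cW$. Projection preserves the rate constraint, because $\cD$ is a box containing $0$. The set $\cR$ is invariant under admissible flows and jumps. Indeed, a continuation from a point of $\cR$ can be translated and projected so as to start from a nearby steady-state point, and before a jump one waits until the timer saturates.

Choose a norm $|\cdot|_*$ in which $e^{tF}$ has norm at most $e^{-at/2}$. For arbitrary $w\in\R^{N+1}$ and $\eta$, set
\[
\psi_0(w,\eta)=\min\{|\eta-\eta'|_*:(\Pi w,\eta')\in\cR\}.
\]
This function is finite, lower semicontinuous and $1$-Lipschitz in $\eta$. If $\tau\ge0$ and $\mu\in\cD$, then $t\mapsto\Pi(w+t(1,\mu))$ is an admissible continuation. Hence, locally uniformly as $t\downarrow0$,
\begin{equation}\label{eq:psi0}
\psi_0\big(w+t(1,\mu),\ \eta+t(F\eta+G\Pi w)\big)\le e^{-at/2}\psi_0(w,\eta)+O(t^2).
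\end{equation}
Let $\psi_1(z)$ be the average of $\psi_0(z+\zeta)$ against a smooth probability density supported where $|\zeta|_\infty\le r$ and the timer component $\zeta_\tau$ is nonnegative. Then $\psi_1$ is smooth, and it has the following properties on $\cZ$.
\begin{itemize}
\item Averaging \eqref{eq:psi0} gives $(\partial_\tau+\cL_\mu)\psi_1\le-\frac a2\psi_1+O(r)$.
\item $\partial_\tau\psi_1=0$ on $\cZ_{\bar T}$, because $\psi_1$ does not depend on $\tau$ for $\tau\ge\bar T$.
\item $\psi_1(z^+)\le\psi_1(z)+O(r)$. To see this, jump and then hold $\rho$ constant for a time $\zeta_\tau$.
\item $\psi_1\ge c'd_\cR-O(r)$, with $c'>0$ independent of $r$.
\end{itemize}
For small $r$, the function $\psi=e^{a\tau/4}\psi_1$ satisfies \eqref{eq:psi} with $c=c'\min\{a/4,e^{a\bar T/4}-1\}$.
\end{proof}

\section{Stability analysis using filtered parameters}\label{sec:stab}

We state the main result in Section~\ref{sec:mainth} and prove its converse part in Sections~\ref{sec:real} and~\ref{sec:nec}. Section~\ref{sec:sos} reduces the conditions to semidefinite programs, and Section~\ref{sec:ex} gives the lower bound on the order.

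\subsection{Stability under minimum dwell-time}\label{sec:mainth}

\begin{theorem}[Minimum dwell-time]\label{th:main}
Let Assumption~\ref{ass} hold and let $a>0$ be given. The following statements are equivalent.
\begin{enumerate}[(a)]
\item The system \eqref{eq:sys} with zero inputs is UES.
\item There exist $m\ge0$ and a $C^1$ function $P:\cZ\to\Sn_{\succ0}$ such that, for all $\mu\in\cD^v$ and $\rho^+\in\cP$,
\begin{align}
\partial_\tau P+\cL_\mu P+\He[PA]&\prec0\quad\text{on }\cZ,\label{eq:m1}\\
\cL_\mu P+\He[PA]&\prec0\quad\text{on }\cZ_{\bar T},\label{eq:m2}\\
J(\rho)^\top P(0,\rho^+,\eta)J(\rho)-P(\bar T,\rho,\eta)&\prec0\quad\text{on }\cZ_{\bar T}.\label{eq:m3}
\end{align}
\item Statement (b) holds with a polynomial $P$.
\end{enumerate}
Moreover, if $A$ and $J$ are Lipschitz and the system is UES with constants $\kappa,\alpha$, then there is a choice of $a$ for which (c) holds with
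\begin{equation}\label{eq:order}
m\le c\,\frac{\kappa^4}{\alpha^2}\log\frac{2\kappa^2}\alpha .
\end{equation}
The constant $c$ depends only on $\bar T$, $\cP$, $\cD$ and on bounds for the norms and Lipschitz constants of $A$ and $J$. In particular, it does not depend on $n$.
\end{theorem}

\begin{proof}
The inequalities are strict and are imposed on compact sets. Since polynomials are dense in $C^1(\cZ)$, statements (b) and (c) are equivalent, with the same $m$.

Assume (b), and start the filter anywhere in $\cW^m$, so that $z(t)\in\cZ$. For almost every $t$, the derivative of $P(z(t))$ is a convex combination of the values of $\D P$ at $z(t)$. Hence $V=x^\top P(z)x$ satisfies $\dot V\le-2\alpha V$ along flows for some $\alpha>0$, and $V$ does not increase at jumps. Since $P$ is bounded and uniformly positive definite, (a) follows. This is the argument of \cite{B17}.

The implication (a)$\Rightarrow$(b) and the bound \eqref{eq:order} are proved in Section~\ref{sec:nec}.
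\end{proof}

For $m=0$, the inequalities \eqref{eq:m1}--\eqref{eq:m3} are the minimum dwell-time conditions of \cite{B17} in strict form. They have size $n$ for every $m$, and feasibility at order $m$ implies feasibility at order $m+1$. Applying the theorem to $A+\beta I$ shows that every decay rate $\beta$ below the exact one can be certified.

\subsection{From causal solutions to functions of the filter state}\label{sec:real}

Analysis, state feedback and observation will all be handled by one approximation result. Let $\Gamma\ge1$ and let $\cK$ be a nonempty compact convex subset of the unit ball of $\Sn$. Consider continuous real functions $f(w,X,V)$ and $g(\rho,X,X^+)$, with $X,V,X^+\in\Sn$, that have the following properties.
\begin{enumerate}
\item[(H1)] They are jointly convex in their matrix arguments and $\Gamma$-Lipschitz in each of them. Moreover, $|f(w,0,0)|\le\Gamma$ and $f(w,X,V+sI)=f(w,X,V)-s$ for $s\in\R$.
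\item[(H2)] They have a modulus of continuity $\varpi$ in their first argument, uniformly for $X,X^+\in\cK$ and $V\in\Sn$.
\end{enumerate}

\begin{define}\label{def:causal}
A \emph{causal solution with margin} $\eps\in(0,1]$ is a family of functions $X^w:[0,\infty)\to\cK$, $w\in\Adm$, such that:
\begin{itemize}
\item $X^w$ is $\Gamma$-Lipschitz on $[s,t]$ whenever $[s,t)$ contains no jump time;
\item $f(w(t),X^w(t),\dot X^w(t))\le-\eps$ for almost every $t\ge0$;
\item $g(\rho(t_k),X^w(t_k),X^w(t_k^+))\le-\eps$ at every jump time $t_k\ge0$;
\item if $w=w'$ on $[0,t]$, then $X^w(t)=X^{w'}(t)$, and also $X^w(t^+)=X^{w'}(t^+)$ if both signals jump at $t$.
\end{itemize}
\end{define}

No continuity or measurability with respect to $w$ is assumed.

\begin{proposition}\label{prop}
Suppose that there is a causal solution with margin $\eps$. For every $a>0$ there exist $m$ and a smooth function $\hat X(\tau,\eta)$, with values in $\cK+[0,\eps/2]I$ and independent of $\tau$ for $\tau\ge\bar T/2$, such that
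\begin{equation}\label{eq:prop}
f(w,\hat X,\D\hat X)\le-\eps/2,\qquad g(\rho,\hat X(z),\hat X(z^+))\le-\eps/2\qquad\text{on }\cR.
\end{equation}
If $\varpi(s)\le\Gamma s$, then for a suitable $a$ one can take $m\le c\,\eps^{-2}\log(2/\eps)$, where $c$ depends only on $\bar T$, $\cP$, $\cD$ and $\Gamma$.
\end{proposition}

\begin{proof}
The plan is to quantize samples of the past at random, decode them into a nominal admissible signal, and evaluate the causal solution on that signal. Taking expectations makes the result a smooth function of the samples, and convexity preserves the inequalities.

Fix $h\le\min\{1/4,\bar T/20\}$ and set $q=\lceil h^{-2}\rceil$. Take $m,\phi,v$ from Lemma~\ref{lem:delay} with $\ell=2/h$ and $\sigma=h^5$. Below, $c$ and the constants in $O(\cdot)$ depend only on $\bar T,\cP,\cD,\Gamma$. We write $e(h)$ for any quantity of the form $c(h+\varpi(ch))$. Fix $w\in\Adm$, and write $\tilde w=(\tilde\tau,\tilde\rho)$.

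\medskip\noindent\emph{Step 1: random symbols.}
Choose a finite set $\mathcal B\subset\cW$ and a smooth partition of unity $(\lambda_b)_{b\in\mathcal B}$ on $\R^{N+1}$ such that $\sum_b|\nabla\lambda_b|\le c/h$, and such that $|y-b|_\infty\le h$ whenever $y\in\cW$ and $\lambda_b(y)>0$. A product of one-dimensional partitions will do. Let $\vartheta:\R\to[0,1]$ be a fixed smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[\bar T/2,\infty)$.

Consider a time grid of step $h$ and arbitrary phase. At each grid point $s$, draw a letter $b_s=(b_s^\tau,b_s^\rho)\in\mathcal B$ and a flag $\chi_s\in\{0,1\}$, all independently, with
\[
\Pr[b_s=b]=\lambda_b(\tilde w(s-2h)),\qquad\Pr[\chi_s=1]=\vartheta\big(\tilde\tau(s-2h)-\tilde\tau(s)\big).
\]
Given a jump time $t_k$, let $s_i$ denote the grid point in $(t_k+(i-1)h,\,t_k+ih]$. Put $c_0=1+\max_{\mu\in\cD}|\mu|_\infty$. Almost surely the symbols are \emph{consistent}, by which we mean:
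\begin{enumerate}
\item[(S1)] $\chi_{s_2}=1$ for every jump, and $\chi_s=0$ unless $s$ is the point $s_1$, $s_2$ or $s_3$ of some jump;
\item[(S2)] $|b_s^\tau-\tau(s-2h)|\le2h$ and $|b_s^\rho-\rho(s-2h)|_\infty\le c_0h$, unless $s$ is the point $s_3$ of some jump.
\end{enumerate}
Indeed, $\tilde\tau(s_2-2h)\ge\bar T-2h$ and $\tilde\tau(s_2)\le2h$. If $(s-3h,s)$ contains no jump, the timer is nondecreasing there, so $\tilde\tau(s-2h)\le\tilde\tau(s)$. Finally, $(s-3h,s-2h)$ can contain a jump only if $s=s_3$.

Call $s$ \emph{quiet} if $\chi_s=\chi_{s-h}=0$. For consistent symbols, the other points form one block for each jump, beginning at $s_1$ or $s_2$ and ending at $s_3$ or $s_4$. In particular, the bounds in (S2) hold at all quiet points.

\medskip\noindent\emph{Step 2: a decoder.}
A \emph{run} launched at a grid point $s'$ visits $s',s'+h,\dots$ and builds an initial piece $\bar w=(\bar\tau,\bar\rho)$ of an admissible signal. This piece starts at time $0$ on its own time axis. The run waits for a quiet point, applies rule (R1) there, and afterwards applies (R2)--(R4).
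\begin{enumerate}
\item[(R1)] Start $\bar w$ at $(\min\{\bar T,b_s^\tau+5h\},\,b_s^\rho)$.
\item[(R2)] At a quiet point $s$ that follows a quiet point, prolong $\bar w$ for a time $h$ without jump. Move $\bar\rho$ at constant velocity to the point of $\bar\rho+h\cD$ that is nearest to $b_s^\rho$ in each coordinate.
\item[(R3)] At a non-quiet point that follows a quiet point, append a jump and leave the new parameter value unspecified. If $\bar\tau<\bar T$, abort the run instead. At the other non-quiet points, do nothing.
\item[(R4)] At a quiet point $s$ that follows a non-quiet point, prolong $\bar w$ for a time $b_s^\tau+5h$ with the constant parameter $b_s^\rho$.
\end{enumerate}
Rule (R2) keeps $\bar\rho$ in $\cP$, since each coordinate moves towards $b_s^\rho$ without passing it. The output $Z(s',s)\in\cK$ after the visit to $s$ is the value of $X^{\bar w}$ at the end of the piece, taken after the jump if the piece ends with one. It is a fixed element of $\cK$ if the run is waiting or has aborted. By causality, the output is a well-defined function of the symbols alone.

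For consistent symbols, we claim that no run aborts and that, after each quiet point $s$,
\begin{equation}\label{eq:track}
|\bar\rho-\rho(s-2h)|_\infty\le c_0h,\qquad\min\{\bar T,\tau(s-2h)+3h\}\le\bar\tau\le\tau(s-2h)+7h.
\end{equation}
After (R1) and (R4) this follows from (S2). In (R2) we have $s\ne s_3$, so $[s-3h,s-2h)$ contains no jump and the timer bounds are preserved. The new value of the $i$th coordinate of $\bar\rho$ is at most the larger of $(b_s^\rho)_i$ and its old value plus $h\underline\nu_i$. Both numbers are at most $\rho_i(s-2h)+c_0h$. The lower bound is symmetric.

A nominal jump occurs at $s\in\{s_1,s_2\}$. There $\tau(s-3h)\ge\bar T-3h$, so \eqref{eq:track} at $s-h$ gives $\bar\tau=\bar T$. This proves the claim. It also shows that the nominal jump occurs at a parameter within $O(h)$ of $\rho(t_k)$. Note finally that (R4) is applied at $s_4$ or $s_5$ and lasts at most $10h$.

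\medskip\noindent\emph{Step 3: flows.}
For $s\in\R$, use the grid through $s$ and set
\[
\Xi(s)=\frac1q\sum_{j=0}^{q-1}\E\,Z(s-jh,s).
\]
Suppose that $\tau(s)>5h$. Then $s-h$ and $s$ are quiet, so every run launched at $s'\le s-h$ applies (R2) at $s$. During this step $\bar w$ is within $O(h)$ of $w(s)$, and $X^{\bar w}$ is within $\Gamma h$ of $Z(s',s-h)$. By Jensen's inequality, $\Delta(s')=(Z(s',s)-Z(s',s-h))/h$ satisfies
\[
\|\Delta(s')\|\le\Gamma,\qquad f\big(w(s),Z(s',s-h),\Delta(s')\big)\le-\eps+e(h).
\]
Moreover,
\[
\frac{\Xi(s)-\Xi(s-h)}h=\frac1q\sum_{j=1}^q\E\,\Delta(s-jh)+\frac{\E[Z(s,s)-Z(s-qh,s)]}{qh},
\]
and the last term is $O(h)$. Therefore
\begin{equation}\label{eq:Xi}
\Xi(s)-\Xi(s-h)=O(h),\qquad f\Big(w(s),\Xi(s-h),\frac{\Xi(s)-\Xi(s-h)}h\Big)\le-\eps+e(h).
\end{equation}
The values of $\Xi$ on grids of different phases need not be close, so we average over the phase. With $\Lambda(r)=(h-|r-h|)/h^2$, put $X_1(t)=\int_0^{2h}\Lambda(r)\Xi(t-r)\,dr$. Then
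\[
X_1(t)=\frac1h\int_{t-h}^t\Big[\Xi(s-h)+\frac{t-s}h\big(\Xi(s)-\Xi(s-h)\big)\Big]ds,\quad
\dot X_1(t)=\frac1h\int_{t-h}^t\frac{\Xi(s)-\Xi(s-h)}h\,ds.
\]
When $\tau(t)>6h$, \eqref{eq:Xi} and convexity give
\begin{equation}\label{eq:X1}
X_1(t)=\frac1h\int_{t-h}^t\Xi(s)\,ds+O(h),\qquad\dot X_1=O(1),\qquad f(w,X_1,\dot X_1)\le-\eps+e(h).
\end{equation}

\medskip\noindent\emph{Step 4: jumps.}
For $\chi\in\{0,1\}$ and $s'\le s$, let $Z^\chi(s',s)$ be the value of $Z(s',s+2h)$ when the flags at $s+h$ and $s+2h$ are replaced by $\chi$ and $1$. It does not depend on $b_{s+2h}$. Set $\Xi^\chi(s)=\frac1q\sum_{j=0}^{q-1}\E\,Z^\chi(s-jh,s)$.

Fix a jump time $t_k$ and the grid with $s_0=t_k-r$, where $r\in[0,h)$. For $s=s_0$, the replacement preserves consistency. The point $s_0$ is quiet, so no run launched at $s'\le s_0$ is still waiting. Thus $Z^\chi(s',s_0)$ is the value of the causal solution just after a nominal jump, and the value just before that jump is within $\Gamma h$ of $Z(s',s_0)$. By Step 2 and convexity,
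\begin{equation}\label{eq:jumpXi}
g\big(\rho(t_k),\Xi(s_0),\Xi^\chi(s_0)\big)\le-\eps+e(h).
\end{equation}
The timer is $\bar T+O(h)$ just before the jump and $O(h)$ just after it. Hence $\tilde\tau(s_1-2h)-\tilde\tau(s_1)=\bar T\int_0^{h-r}\phi+O(h)$, and
\[
\Pr[\chi_{s_1}=1]=p(r)+O(h),\qquad p(r):=\vartheta\Big(\bar T\int_0^{h-r}\phi\Big).
\]
The function $p$ does not depend on $w$. Define
\[
X_2(t_k)=\frac1h\int_0^h\big[p(r)\,\Xi^1(t_k-r)+(1-p(r))\,\Xi^0(t_k-r)\big]dr.
\]
We claim that
\begin{align}
g\big(\rho(t_k),X_1(t_k),X_2(t_k)\big)&\le-\eps+e(h),\label{eq:X2}\\
X_1(t)-X_2(t_k)&=O(h)\quad\text{for }t\in(t_k+6h,t_k+7h].\label{eq:match}
\end{align}
The first statement follows from \eqref{eq:X1} and \eqref{eq:jumpXi}. For the second, let $i\in\{6,7\}$. The sums defining $\Xi(s_i)$ and $\Xi^\chi(s_0)$ share all but $i$ of their $q$ launch points. For a shared launch point $s'$,
\[
Z(s',s_i)=Z(s',s_2)+O(h)=Z^{\chi_{s_1}}(s',s_0)+O(h).
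\]
Since $\chi_{s_1}$ is independent of all the other symbols,
\[
\Xi(s_i)=p(r)\,\Xi^1(s_0)+(1-p(r))\,\Xi^0(s_0)+O(h).
\]
As $s$ ranges over $(t-h,t]$, it is the point $s_6$ or $s_7$ of its grid, and each phase occurs once. Now \eqref{eq:X1} gives \eqref{eq:match}.

\medskip\noindent\emph{Step 5: substitution of the filter state.}
By construction,
\[
\Xi(s)=H\big(\tilde w(s),\tilde w(s-h),\dots,\tilde w(s-(q+2)h)\big),
\]
where $H$ is a smooth $\cK$-valued function on $(\R^{N+1})^{q+3}$ that does not depend on $w$ or $s$. It is an expectation over $O(q)$ independent symbols whose laws are $O(1/h)$-Lipschitz in total variation. Hence $H$ is $O(h^{-3})$-Lipschitz for the maximum norm. The same is true of the functions $H^\chi$ representing $\Xi^\chi$. Put
\[
\xi(r,\eta)=H\big(v(r,\eta),v(r+h,\eta),\dots,v(r+(q+2)h,\eta)\big),
\]
and define $\xi^\chi$ likewise. Since $(q+10)h\le\ell$, \eqref{eq:delay} yields, for $0\le r\le8h$,
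\[
\xi(r,\eta^w(t))=\Xi(t-r)+O(h^2),\qquad(\partial_r+\partial_t)\,\xi(r,\eta^w(t))=O(h^2),
\]
and similarly for $\xi^\chi$. Define the $\cK$-valued functions
\[
\hat X_1(\eta)=\int_0^{2h}\Lambda(r)\xi(r,\eta)\,dr,\qquad
\hat X_2(\tau,\eta)=\frac1h\int_0^h\big[p(r)\xi^1(\tau+r,\eta)+(1-p(r))\xi^0(\tau+r,\eta)\big]dr,
\]
and evaluate them along $(w,\eta^w)$. An integration by parts in $r$ gives
\[
\hat X_1=X_1+O(h^2),\qquad\tfrac d{dt}\hat X_1=\dot X_1+O(h).
\]
For $t=t_k+\tau$ with $0<\tau\le7h$, we have $\hat X_2=X_2(t_k)+O(h^2)$ and $\frac d{dt}\hat X_2=O(h^2)$.

\medskip\noindent\emph{Step 6: conclusion.}
Let $\beta:[0,\bar T]\to[0,1]$ be smooth, equal to $1$ on $[0,6h]$ and to $0$ on $[7h,\bar T]$, with $|\beta'|\le2/h$. Let $\theta$ be smooth, with $\theta(0)=0$, $0\le\theta'\le1$, $\theta'=1$ on $[0,7h]$ and $\theta'=0$ on $[8h,\bar T]$. Set
\[
\hat X=\beta(\tau)\hat X_2+(1-\beta(\tau))\hat X_1+c_1\theta(\tau)I.
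\]
For $\tau\le7h$, the sum of the first two terms has time derivative $O(1)$, by \eqref{eq:X1} and \eqref{eq:match}. By (H1), a large enough constant $c_1=O(1)$ gives $f(w,\hat X,\frac d{dt}\hat X)\le-1+O(h)$ there. For $\tau>7h$, the last term is $O(h)$ and its derivative can only decrease $f$, so \eqref{eq:X1} gives $f\le-\eps+e(h)$. At jumps, \eqref{eq:X2} gives $g\le-\eps+e(h)$.

Choose $h$ so that $e(h)$ and $8c_1h$ are at most $\eps/2$. The function $\D\hat X$ is continuous in $z$ and is the same for all choices of $\D$. Every point of $\cR\cap\cZ_{\bar T}$ is a limit of steady-state points at which a jump occurs. Hence \eqref{eq:prop} follows by continuity.

If $\varpi(s)\le\Gamma s$, we may take $h=\eps/c$. Lemma~\ref{lem:delay} then gives $m=O(h^{-2}\log(1/h))$ for a suitable $a$.
\end{proof}

\subsection{Necessity of the conditions}\label{sec:nec}

We include the inputs here, so that the result can be used again for design.

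\begin{lemma}\label{lem:gram}
Let $0<\alpha\le1\le\kappa$. Suppose that for every $w\in\Adm$ the system \eqref{eq:sys} has a matrix solution $\Psi$ on $[0,\infty)$, with $\Psi(0)=I$ and matrix inputs $\Upsilon_c,\Upsilon_d$. Suppose that $\Psi$ is causal in $w$, as in Definition~\ref{def:causal}, and that the three matrices have norm at most $\kappa e^{-\alpha t}$ at time $t$. Then, for every $a>0$, there exist $m$, a smooth $P:\cZ\to\Sn_{\succ0}$ and continuous gains $K_c,K_d$ on $\cZ$ such that
\begin{equation}\label{eq:cl}
\D P+\He[P(A+B_cK_c)]\prec0,\qquad(J+B_dK_d)^\top P(z^+)(J+B_dK_d)\prec P(z).
\end{equation}
If $A,B_c,J,B_d$ are Lipschitz, then \eqref{eq:order} holds for a suitable $a$, with $c$ depending also on the norms and Lipschitz constants of $B_c$ and $B_d$.
\end{lemma}

\begin{proof}
We use a sum of Gram matrices of trajectories, as is done in discrete time in \cite{LD,ADG}. Let $M\ge1$ bound $\|A\|$ and $\|J\|$, and set
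\[
\frac1\delta=\frac{3M^2}{\bar T}+2M(2+3M^2)+1,\qquad
\omega(t)=\Big(\frac t\delta-\Big\lfloor\frac t\delta\Big\rfloor\Big)+1+3M^2\Big(1-\frac{\tau(t)}{\bar T}\Big).
\]
Almost everywhere, $\dot\omega\ge2M\omega+1$. At a jump, $1\le\omega\le2$ and $\omega^+\ge1+3M^2$. Hence
\[
\He[A]\,\omega-\dot\omega I\preceq-I,\qquad
\begin{bmatrix}\omega I&\omega J^\top\\ \omega J&\omega^+I\end{bmatrix}\succeq\tfrac12I .
\]
Let $\Psi_j,\Upsilon_{c,j},\Upsilon_{d,j}$ be the solution started from $I$ at time $j\delta$, obtained by applying the hypothesis to the shifted signal. With sums over $0\le j\delta\le t$, set
\[
X=\omega I+\sum_j\Psi_j\Psi_j^\top,\qquad U_c=\sum_j\Upsilon_{c,j}\Psi_j^\top,\qquad U_d=\sum_j\Upsilon_{d,j}\Psi_j^\top .
\]
At $t=j\delta$, the new term $I$ compensates the drop of $\omega$, so $X$ is continuous between the jumps of $w$. It is causal and satisfies $X\succeq I$. Differentiating, and adding the Gram matrices of the pairs $(\Psi_j,\Psi_j^+)$ at a jump, we get
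\[
\He[AX+B_cU_c]-\dot X\preceq-I,\qquad
\begin{bmatrix}X&(JX+B_dU_d)^\top\\ JX+B_dU_d&X^+\end{bmatrix}\succeq\tfrac12I .
\]
Summing a geometric series bounds the norms of $X,U_c,U_d$ by $R=c\kappa^2/\alpha$. Thus $X/R$ is a causal solution with margin $\eps=1/(2R)$ for $\cK=\{\eps I\preceq X\preceq I\}$ and
\begin{align*}
f(w,X,V)&=\min_{\|U\|\le1}\lambda_{\max}\big(\He[AX+B_cU]-V\big),\\
g(\rho,X,X^+)&=\min_{\|U\|\le1}\lambda_{\max}\left(-\begin{bmatrix}X&(JX+B_dU)^\top\\ JX+B_dU&X^+\end{bmatrix}\right).
\end{align*}
These functions satisfy (H1) and (H2). The constant $\Gamma$ depends only on $\bar T$ and on bounds for the data, and $\varpi$ is linear if the data are Lipschitz.

Proposition~\ref{prop} gives $m$ and $\hat X\succ0$. At each point of $\cR$, choose minimizers $U$. They keep the matrix inequalities strict in a neighborhood, and neither $\D\hat X$ nor $\hat X(z^+)$ depends on $\mu$ or $\rho^+$. A partition of unity therefore gives continuous $U_c,U_d$ on $\cZ$ for which the inequalities are strict on $\cR$. Put $K_c=U_c\hat X^{-1}$ and $K_d=U_d\hat X^{-1}$. By congruence and Schur complements, $P_0=\hat X^{-1}$ satisfies \eqref{eq:cl} on $\cR$. Lemma~\ref{lem:ext} with $S_c=S_d=0$ completes the proof, without changing $m$.
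\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{th:main}]
If (a) holds, apply Lemma~\ref{lem:gram} with $B_c=0$, $B_d=0$, zero inputs and $\Psi(t)=\Phi(t,0)$. Then \eqref{eq:cl} is \eqref{eq:m1}--\eqref{eq:m3}, and the lemma also gives \eqref{eq:order}.
\end{proof}

\subsection{Computational considerations}\label{sec:sos}

Each of our inequalities is imposed on a box. Describe such a box by the polynomials $g_i(y)=(\bar y_i-y_i)(y_i-\underline y_i)\ge0$. By the matrix Positivstellensatz of Scherer and Hol \cite{SH}, every symmetric polynomial matrix that is positive definite on the box can be written as
\begin{equation}\label{eq:sos}
\eps I+\Sigma_0+\sum_ig_i\Sigma_i,
\end{equation}
where $\eps>0$ and the $\Sigma_i$ are sum of squares matrices. Together with Theorem~\ref{th:main}(c), this gives the following result.

\begin{corollary}
Let Assumption~\ref{ass} hold, let $A$ and $J$ be polynomial, and fix $a>0$. The system is UES if and only if, for some $m$ and some polynomial $P$, the matrix $P$ and the negatives of the left sides of \eqref{eq:m1}--\eqref{eq:m3} all have the form \eqref{eq:sos}.
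\end{corollary}

For a given order and given degrees, this is a finite semidefinite program. The same reduction applies to Theorems~\ref{th:sf} and~\ref{th:of} when all the data are polynomial.

\subsection{Example: a lower bound for all linear filters}\label{sec:ex}

Let $n=N=2$, $\cP=\cD=[-1,1]^2$ and $J=I$, and let $\bar T$ be arbitrary. For $0<\alpha\le1$, consider
\begin{equation}\label{eq:ex}
A(\rho)=-\alpha I+|\rho_1|A_1+|\rho_2|A_2,\qquad
A_1=\begin{bmatrix}0&0\\1&-1\end{bmatrix},\qquad A_2=\begin{bmatrix}-1&-1\\0&0\end{bmatrix}.
\end{equation}
These matrices are adapted from the example of Ando and Shih \cite{AnS}. The flows of $A_1$ and $A_2$ do not increase $|x|_\infty$, so the system is UES with constants $\sqrt2$ and $\alpha$. The norm and the Lipschitz constant of $A$ are bounded independently of $\alpha$.

\begin{theorem}[Lower bound]\label{th:lower}
Let $\dot\eta=F\eta+Gw$ be any filter with a Hurwitz matrix $F$ of size $M\ge1$. Let $P(w,\eta)$ be any function that is positive definite when $\tau=\bar T$. Suppose that $x^\top P(w,\eta)x$ is nonincreasing along all jump-free trajectories of \eqref{eq:ex}, with the filter in steady state. Then $M>(40\alpha)^{-2}$.
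\end{theorem}

\begin{proof}
We build two parameter trajectories that return the filter to its starting point. Let $w^*=(\bar T,0)$, let $\eta^*$ be the corresponding equilibrium of the filter, and put $P^*=P(w^*,\eta^*)$. Set $\delta=M^{-1/2}$ and $T=4M\delta=4\sqrt M$. Divide $[0,T]$ into $2M$ intervals of length $2\delta$, and let $\varphi_j$ be the symmetric tent function of height $\delta$ on the $j$th interval.

Fix $i\in\{1,2\}$. Take $\rho_i=\sum_jc_j\varphi_j$ with $c\in[-1,1]^{2M}$, and set the other parameter to zero. This signal is admissible. The requirement $\eta(T)=\eta^*$ imposes $M$ homogeneous linear equations on $c$. A vertex of the resulting polytope has at least $M$ coordinates equal to $\pm1$, so it gives $\int_0^T|\rho_i|\ge M\delta^2=1$. Scale it down so that this integral equals $\log2$.

The resulting trajectory goes from $(w^*,\eta^*)$ back to $(w^*,\eta^*)$, and its transition matrix is $e^{-\alpha T}e^{(\log2)A_i}$. With $\mathbf e_1,\mathbf e_2$ the standard basis,
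\[
e^{(\log2)A_1}\mathbf e_1=\mathbf e_1+\tfrac12\mathbf e_2,\qquad e^{(\log2)A_2}\mathbf e_2=\mathbf e_2-\tfrac12\mathbf e_1 .
\]
Add the two Lyapunov inequalities for these initial states. The terms in $P^*_{12}$ cancel, and
\[
\tfrac54e^{-2\alpha T}\operatorname{tr}P^*\le\operatorname{tr}P^* .
\]
Hence $8\alpha\sqrt M\ge\log(5/4)>1/5$.
\end{proof}

For the filter \eqref{eq:filter} we have $M=3m$. The dependence on $\alpha$ in \eqref{eq:order} is therefore optimal up to the logarithm, whichever stable linear time-invariant filter is used. The case of no filter is covered by adding an unused state. Thus, for $\alpha\le1/40$, the conditions of \cite{B17} are infeasible for every $\bar T$, although the system is UES.

No fixed order is enough for polynomial data either. Replace $|\rho_i|$ by $\rho_i^2$ in \eqref{eq:ex}, take $\delta=M^{-1/3}$, and scale $\int\rho_i^2\ge2/3$ down to $\log(3/2)$. The same proof gives $8\alpha M^{2/3}\ge\log(10/9)$, and hence $M>(80\alpha)^{-3/2}$.

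\section{Stabilization using state-feedback LPV controllers}\label{sec:sf}

We compare our design with the following class, which contains nonlinear, time-varying and infinite-dimensional controllers.

\begin{define}\label{def:ctrl}
A \emph{causal output-feedback controller} determines $u_c(t)$ from $w$ and $y_c$ on $[0,t]$ and from the $y_d(k)$ with $0\le t_k<t$. It determines $u_d(k)$ from the same data at $t=t_k$ together with $y_d(k)$. \emph{State feedback} is the case $C_c=C_d=I$. The controller is \emph{stabilizing}, with constants $0<\alpha\le1\le\kappa$, if for every $w\in\Adm$ and $x(0)$ the closed loop has a solution on $[0,\infty)$, this solution is the only one on each interval $[0,t]$, and
\[
|x(t)|,\ |u_c(t)|\le\kappa e^{-\alpha t}|x(0)|,\qquad|u_d(k)|\le\kappa e^{-\alpha t_k}|x(0)|.
\]
\end{define}

\begin{theorem}[State feedback]\label{th:sf}
Let Assumption~\ref{ass} hold and let $a>0$ be given. A stabilizing causal state-feedback controller exists if and only if there exist $m$ and polynomial matrices $X,U_c,U_d$ on $\cZ$ such that $X\succ0$ and
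\begin{equation}\label{eq:sf}
-\D X+\He[AX+B_cU_c]\prec0,\qquad
\begin{bmatrix}X(z)&(JX(z)+B_dU_d(z))^\top\\ JX(z)+B_dU_d(z)&X(z^+)\end{bmatrix}\succ0 .
\end{equation}
In that case, the filter \eqref{eq:filter} with any $\eta(0)\in\cW^m$ and the laws
\[
u_c=K_c(z)x,\qquad u_d(k)=K_d(z(t_k))x(t_k),\qquad K_c=U_cX^{-1},\quad K_d=U_dX^{-1},
\]
form a stabilizing controller. If the data are Lipschitz and some controller has constants $\kappa,\alpha$, then for a suitable $a$ the order can be bounded as in Lemma~\ref{lem:gram}, with $\sqrt n\,\kappa$ in place of $\kappa$.
\end{theorem}

\begin{proof}
By congruence and Schur complements, \eqref{eq:sf} is equivalent to \eqref{eq:cl} under the change of variables $P=X^{-1}$, $U_c=K_cX$, $U_d=K_dX$. Sufficiency follows as in Theorem~\ref{th:main}, since the gains are bounded.

Conversely, take a stabilizing controller. Let the columns of $\Psi,\Upsilon_c,\Upsilon_d$ be the closed-loop states and inputs obtained from the $n$ standard basis vectors. By linearity of the plant they form a matrix solution, even if the controller is nonlinear. By uniqueness they are causal in $w$, and their norms are at most $\sqrt n\,\kappa e^{-\alpha t}$. Lemma~\ref{lem:gram} gives \eqref{eq:cl}, and hence \eqref{eq:sf}. Approximating $X$ in $C^1$ and $U_c,U_d$ uniformly makes them polynomial.
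\end{proof}

The gains use neither $\dot\rho$ nor the next parameter value $\rho^+$. The theorem shows that nonlinear feedback and memory of the past state do not enlarge the set of stabilizable plants, once the gains may depend on a long enough linear filter of the scheduling signal.

\section{Stabilization using output-feedback LPV controllers}\label{sec:of}

We now use the observer-based controller
\begin{equation}\label{eq:obs}
\begin{aligned}
\dot{\hat x}&=A\hat x+B_cu_c+L_c(y_c-C_c\hat x),&u_c&=K_c\hat x,\\
\hat x(t_k^+)&=J\hat x(t_k)+B_du_d(k)+L_d\big(y_d(k)-C_d\hat x(t_k)\big),&u_d(k)&=K_d\hat x(t_k),
\end{aligned}
\end{equation}
with $\hat x(0)=0$ and all gains scheduled by $z$.

\begin{theorem}[Output feedback]\label{th:of}
Let Assumption~\ref{ass} hold and let $a>0$ be given. A stabilizing causal output-feedback controller exists if and only if, for some $m$, the conditions of Theorem~\ref{th:sf} are feasible and there is a polynomial $Y:\cZ\to\Sn_{\succ0}$ such that
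\begin{equation}\label{eq:of}
\D Y+\He[YA]\prec C_c^\top C_c,\qquad J^\top Y(z^+)J-Y(z)\prec C_d^\top C_d .
\end{equation}
In that case \eqref{eq:obs} is stabilizing with the gains $K_c,K_d$ of Theorem~\ref{th:sf} and
\[
L_c=\tfrac12Y^{-1}C_c^\top,\qquad L_d=J(Y+C_d^\top C_d)^{-1}C_d^\top .
\]
\end{theorem}

\begin{proof}
\emph{Sufficiency.} The first inequality in \eqref{eq:of} reads $\D Y+\He[Y(A-L_cC_c)]\prec0$. With $S=Y+C_d^\top C_d$ we have $J-L_dC_d=JS^{-1}Y$, so the second one gives
\[
(J-L_dC_d)^\top Y(z^+)(J-L_dC_d)\prec YS^{-1}Y\preceq Y .
\]
The error $x-\hat x$ thus decays uniformly exponentially. The state obeys the closed loop of Theorem~\ref{th:sf}, driven by this error through bounded gains. Since jumps are at least $\bar T$ apart, variation of constants shows that the state and the inputs decay uniformly exponentially.

\medskip
\emph{Necessity.} An output feedback is also a state feedback, so \eqref{eq:sf} is feasible. Feasibility is monotone in $m$, so it suffices to obtain \eqref{eq:of} at some order. We derive a detectability estimate, and then use the classical link between detectability and bounded Riccati solutions \cite{AM}.

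Taking $x(0)=0$ shows that the controller returns zero inputs when its measurements vanish. An unforced solution with zero outputs on an interval is therefore a closed-loop solution. After a time shift, we obtain
\begin{equation}\label{eq:det}
|x(t)|\le\kappa e^{-\alpha(t-s)}|x(s)|\quad\text{for unforced solutions with zero outputs on }[s,t].
\end{equation}
Consider now the system $\dot x=Ax+d_c$, $x(t_k^+)=Jx(t_k)+d_d(k)$, and let
\[
\mathcal E(s,t)=\int_s^t\big(|d_c|^2+|C_cx|^2\big)+\sum_{s\le t_k<t}\big(|d_d(k)|^2+|C_dx(t_k)|^2\big).
\]
There is $c_1$ such that $|x(t)|\le c_1(|x(s)|+\mathcal E(s,t)^{1/2})$ whenever $0\le t-s\le1$. Choose $T>2$ with $2c_1^2\kappa e^{-\alpha(T-2)}<1$. We claim that, for some $c_2$ and all signals and solutions,
\begin{equation}\label{eq:ioss}
|x(T)|\le\tfrac12|x(0)|+c_2\,\mathcal E(0,T)^{1/2}.
\end{equation}
Otherwise there are signals $w^j$ and solutions $x^j$ with $|x^j(T)|=1$, $|x^j(0)|<2$ and $\mathcal E^j(0,T)\to0$. Pass to a subsequence along which the jump times converge on bounded intervals. By the Arzel\`a--Ascoli theorem, we may assume that the jump-free pieces of $w^j$ and $x^j$ converge uniformly, including their end values. On $(0,T)$, the limit is an unforced solution with zero outputs for an admissible signal. Pick $s\in(0,1)$ and $t\in(T-1,T)$ that are not limiting jump times. By \eqref{eq:det},
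\[
1\le c_1|x(t)|\le c_1\kappa e^{-\alpha(T-2)}|x(s)|\le2c_1^2\kappa e^{-\alpha(T-2)}<1,
\]
a contradiction. Iterating \eqref{eq:ioss} gives a constant $c_3$ such that
\begin{equation}\label{eq:ioss2}
|x(t)|^2\le c_3\big(|x(0)|^2+\mathcal E(0,t)\big)\qquad\text{for all }t\ge0.
\end{equation}

For $w\in\Adm$, let $Q(0)=I$ and
\[
\dot Q=-\He[QA]+C_c^\top C_c-Q^2,\qquad Q(t_k^+)=(I+JS_k^{-1}J^\top)^{-1},\quad S_k=Q(t_k)+C_d^\top C_d,
\]
for as long as $Q$ is positive definite. This function is causal in $w$. Since $Q(t_k^+)\preceq I$, the differential equation gives $\|Q\|\le R:=\max\{1,\max_{\cW}(2\|A\|+\|C_c\|)\}$.

For a lower bound, fix $t$ and $x(t)$, and construct a solution backwards in time by setting
\[
d_c=Qx,\qquad d_d(k)=Q(t_k^+)x(t_k^+),\qquad x(t_k)=S_k^{-1}J^\top d_d(k).
\]
These relations give $x(t_k^+)=Jx(t_k)+d_d(k)$. The quantity $x^\top Qx$ has derivative $|d_c|^2+|C_cx|^2$, and it increases by $|d_d(k)|^2+|C_dx(t_k)|^2$ at a jump. Hence $x(t)^\top Q(t)x(t)=|x(0)|^2+\mathcal E(0,t)$, and \eqref{eq:ioss2} gives $Q\succeq I/c_3$. In particular, $Q$ exists for all $t\ge0$ and $\dot Q$ is uniformly bounded. Moreover,
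\[
\dot Q+\He[QA]-C_c^\top C_c=-Q^2,\qquad J^\top Q(t_k^+)J-S_k=-S_k(S_k+J^\top J)^{-1}S_k,
\]
and both right sides are uniformly negative definite.

Since $R\ge1$, for small $\eps$ the function $-Q/R$ is a causal solution with margin $\eps$ for $\cK=\{-I\preceq X\preceq-\eps I\}$ and
\[
f=\lambda_{\max}\big(-V-\He[XA]-C_c^\top C_c\big),\qquad g=\lambda_{\max}\big(X-J^\top X^+J-C_d^\top C_d\big).
\]
By Proposition~\ref{prop}, the matrix $-\hat X\succ0$ satisfies \eqref{eq:of} on $\cR$. Lemma~\ref{lem:ext}, with $S_c=C_c^\top C_c$ and $S_d=C_d^\top C_d$, gives a solution on $\cZ$. Polynomial approximation completes the proof.
\end{proof}

\section{Discussion and Future Works}

For box constraints on the parameters and their rates, the conservatism of timer-dependent quadratic conditions under minimum dwell-time can be removed entirely by linear filtering of the scheduling signal. This holds for analysis, state feedback and output feedback. For analysis with Lipschitz data, the worst-case order needed at a fixed overshoot is $\alpha^{-2}$ up to a logarithmic factor.

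Several limitations remain. Each filter stage adds $N+1$ variables to the polynomial matrices, so the semidefinite programs grow quickly, and no numerical experiments are reported here. We have not bounded the polynomial degrees, nor the filter order for the observer. Infeasibility at a given order and degree does not prove instability. The logarithmic gap between \eqref{eq:order} and Theorem~\ref{th:lower} is open, and so is the optimal exponent for smooth data, for which we only know that it lies between $3/2$ and $2$. Finally, our decoder uses the freedom to lengthen a dwell-time. The range dwell-time and sampled-data problems of \cite{B17} would therefore need a further argument.

{\small
\begin{thebibliography}{99}
\bibitem{AS} L.~I. Allerhand and U.~Shaked. Robust stability and stabilization of linear switched systems with dwell time. \emph{IEEE Trans. Automat. Control}, 56, 2011.
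\bibitem{ADG} T.~Alves Lima, M.~Della Rossa and A.~Girard. Feedback stabilization of switched systems under arbitrary switching: a convex characterization. arXiv:2506.03759.
\bibitem{AM} B.~D.~O. Anderson and J.~B. Moore. Detectability and stabilizability of time-varying discrete-time linear systems. \emph{SIAM J. Control Optim.}, 19, 1981.
\bibitem{AnS} T.~Ando and M.-H. Shih. Simultaneous contractibility. \emph{SIAM J. Matrix Anal. Appl.}, 19, 1998.
\bibitem{BMS} F.~Blanchini, S.~Miani and C.~Savorgnan. Stability results for linear parameter varying and switching systems. \emph{Automatica}, 43, 2007.
\bibitem{BF} P.-A. Bliman and G.~Ferrari-Trecate. Stability analysis of discrete-time switched systems through Lyapunov functions with nonminimal state. In \emph{IFAC Conf. Analysis and Design of Hybrid Systems}, 2003.
\bibitem{BC} S.~Boyd and L.~O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. \emph{IEEE Trans. Circuits Syst.}, 32, 1985.
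\bibitem{B15} C.~Briat. Stability analysis and control of a class of LPV systems with piecewise constant parameters. \emph{Systems Control Lett.}, 82, 2015.
\bibitem{B17} C.~Briat. Stability analysis and stabilization of LPV systems with jumps and (piecewise) differentiable parameters using continuous and sampled-data controllers. arXiv:1705.00056.
\bibitem{BFP} C.~Briat, F.~Ferrante and C.~Prieur. Uniform exponential stability analysis of impulsive linear time-invariant systems on Banach and Hilbert spaces: non-coercive and coercive stability conditions. arXiv:2607.17260.
\bibitem{BK} C.~Briat and M.~Khammash. Stability analysis of LPV systems with piecewise differentiable parameters. arXiv:1703.02912.
\bibitem{Chesi} G.~Chesi. LMI conditions for time-varying uncertain systems can be non-conservative. \emph{Automatica}, 47, 2011.
\bibitem{CCGMS} G.~Chesi, P.~Colaneri, J.~C. Geromel, R.~Middleton and R.~Shorten. A nonconservative LMI condition for stability of switched systems with guaranteed dwell time. \emph{IEEE Trans. Automat. Control}, 57, 2012.
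\bibitem{CDHMS} Y.~Chitour, J.~Daafouz, I.~Haidar, P.~Mason and M.~Sigalotti. A Berger--Wang formula for impulsive switched systems. arXiv:2507.02434.
\bibitem{HS} T.~Holicki and C.~W. Scherer. Output-feedback synthesis for a class of aperiodic impulsive systems. In \emph{IFAC World Congress}, 2020.
\bibitem{KS} N.~N. Krasovskii and A.~I. Subbotin. \emph{Game-Theoretical Control Problems}. Springer, 1988.
\bibitem{LD} J.-W. Lee and G.~E. Dullerud. Uniform stabilization of discrete-time switched and Markovian jump linear systems. \emph{Automatica}, 42, 2006.
\bibitem{MK} I.~Masubuchi and I.~Kurata. On use of filtered parameters in gain-scheduled control. \emph{Trans. Soc. Instrument and Control Engineers}, 45(9):469--475, 2009.
\bibitem{SH} C.~W. Scherer and C.~W.~J. Hol. Matrix sum-of-squares relaxations for robust semi-definite programs. \emph{Math. Program.}, 107, 2006.
\bibitem{Stone} M.~H. Stone. The generalized Weierstrass approximation theorem. \emph{Math. Mag.}, 21, 1948.
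\bibitem{Wirth} F.~Wirth. A converse Lyapunov theorem for linear parameter-varying and linear switching systems. \emph{SIAM J. Control Optim.}, 44, 2005.
\bibitem{ZAB} M.~Zakwan, S.~Ahmed and N.~Bajcinca. Dynamic $\mathcal L_2$ output feedback control of delayed linear parameter varying systems with piecewise constant parameters: a clock-dependent L--K approach. \emph{Int. J. Robust Nonlinear Control}, 2021.
\end{thebibliography}
}

\end{document}
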